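# Learning Monotone DNF from a Teacher that Chooses Which Membership Queries to Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Eiron showed that Monotone DNF is efficiently learnable from Equivalence Queries and Membership Queries when a random, polynomially small fraction of the latter is answered. We ask whether this remains true when the teacher *chooses* that fraction, adversarially and after seeing each query. We show that it does, and that the fraction may even tend to zero. For every fixed $\varepsilon>0$, Monotone DNF is exactly learnable in polynomial time from any teacher who, for every $Q$, answers

$$\frac{Q^{1/2+\varepsilon}}{\mathrm{poly}(n,t)}$$

of the first $Q$ distinct queries, rounded down. Here $n$ is the number of variables and $t$ is the number of terms. The algorithm forces the teacher either to give a useful positive answer or to build an expander graph out of her negative answers. No such result holds for general classes: if one-way functions exist, some class that tolerates random omission of almost all answers becomes hard to learn when the teacher may choose an $O(1/n)$ fraction to omit.

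## 1. Introduction

In the exact learning model of Angluin (1988), a teacher answers every equivalence query (EQ) and every membership query (MQ). There are two standard ways to let her say "I don't know" to an MQ. In the model of Angluin and Slonim (1994) the omissions are random. They may then be very frequent: Bshouty and Eiron (2002) learn Monotone DNF even if each MQ is answered with only inverse polynomial probability. In the model of Sloan and Turán (1994) and Angluin et al. (1997) the omissions are malicious, but the learner is allowed time polynomial in their total number, and so can outlast them.

Neither model covers a teacher who answers one question in a thousand and decides for herself which one. Her omissions are malicious, and they never run out. She may, for example, meet her quota with questions whose answers do not help the learner. Is such a teacher of any use?

We show that she suffices for learning Monotone DNF. We give an algorithm that, by the time $R$ of its queries have been refused, has received only about $\sqrt R\cdot\mathrm{poly}(n,t)$ answers. A teacher who is obliged to answer more often than this cannot keep it running for long. The obligation may be much weaker than a fixed fraction: $Q^{0.51}$ answers to the first $Q$ queries are enough. We are not aware of an earlier learning result for Monotone DNF that lets the teacher choose even half of the queries to refuse.

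Like Bshouty and Eiron, we query conjunctions of positive examples, and we keep these conjunctions in the hypothesis so that later counterexamples yield new ones. Their analysis relies on a particular useful query being answered by chance, which our teacher can prevent. Instead, we regard $m$ examples as the vertices of a graph, in which an edge records a pair whose conjunction has been shown to be negative. The examples that satisfy any one term form an independent set. We choose the queries so that the graph becomes an expander, whichever of them are answered. Nearly linearly many answers do this, whereas preventing it takes quadratically many refusals. An expander has no large independent set, so if many examples share a term, the teacher is forced to give a positive answer.

Section 2 gives the definitions and discusses earlier work. Section 3 states the results. Section 4 presents and analyzes the algorithm. Section 5 shows that, for general classes, chosen omissions are more harmful than either earlier kind. Section 6 lists open problems.

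## 2. Preliminaries

### 2.1 Exact Learning

The learner must identify a target $f:\{0,1\}^n\to\{0,1\}$ from a known class. An EQ submits a hypothesis $h$. The reply is "YES" if $h\equiv f$, and otherwise an adversarially chosen $x$ with $h(x)\ne f(x)$. An MQ submits a point $x$ and asks for $f(x)$. A point, and in particular a counterexample, is *positive* if $f(x)=1$ and *negative* otherwise. Logarithms are to base 2.

### 2.2 Selective Membership Queries

On receiving a new point $x$, a *Selective Membership Oracle* either returns $f(x)$ or refuses. A repeated query gets the same reply as before. The refusals and the counterexamples may depend arbitrarily on the target, the learner's program, and the entire history, including the learner's past coin tosses.

At any moment, let $Q$ be the number of distinct MQs asked so far, and let $R$ be the number of these that were refused. For $0<q,\alpha\le1$, the oracle is *$(q,\alpha)$-responsive* if at all times

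$$Q-R\ \ge\ qQ^{\alpha}-1. \tag{1}$$

When $\alpha=1$ we say that it has *rate $q$*. Bounding the faults in every prefix of a dialogue is a convention borrowed from searching with lies (Spencer and Winkler 1992).

### 2.3 Monotone DNF

We order $\{0,1\}^n$ coordinatewise and write $x\wedge y$ for the coordinatewise conjunction. The monotone term $T(z)$ is satisfied exactly by the points $x\ge z$. The target is $f=\bigvee_{i=1}^tT(M_i)$, and $M_1,\dots,M_t$ are its *minterms*. For $z<b$ we write

$$I(z,b)=\{w: z\le w<b\}.$$

This set contains $z$. A negative answer anywhere in it shows that $z$ is negative, and a positive answer supplies a positive point strictly below $b$.

### 2.4 Previous Results

The *incomplete* oracle of Angluin and Slonim (1994) refuses each new query independently with probability $p$. They learned Monotone DNF for constant $p<1$. The result we generalize is the following.

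**Theorem 1** *(Bshouty and Eiron 2002) With EQs and an incomplete oracle, Monotone DNF can be learned with probability $1-\delta$ in time polynomial in $n$, $t$, $1/(1-p)$ and $\log(1/\delta)$.*

For other classes, random omissions can destroy learnability (Simon 2004, Feldman and Shah 2009).

The *limited* oracle refuses on a maliciously chosen set of points. Angluin et al. (1997) learn Monotone DNF in time polynomial in $n$, $t$ and the size of this set. Bisht et al. (2008) extend this to all classes that are closed under projection and learnable with perfect queries. Such guarantees do not suffice here. Even a linear bound $Q\le cR+\mathrm{poly}(n,t)$ handles only teachers who refuse less than a $1/c$ fraction of the queries. We need $c$ to tend to 1.

Our graph-building procedure has two precedents. In Waiter–Client games, one player offers edges and the other chooses among them. Hefetz et al. (2016) show that the chosen graph can be forced to have large chromatic number. The general winning criterion available there is a sum over all the sets to be hit, which in our case are exponentially many. To obtain polynomial time we build the graph out of matchings, as in the cut-matching game of Khandekar et al. (2009), and use the matrix exponential potential of Arora and Kale (2007).

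Our analysis of the algorithm does not use any of the results above. We do use three classical facts.

- **Turán's theorem.** A graph on $v$ vertices with no independent set of size $r+1$ has at least $v(v-r)/(2r)$ edges.
- **The Golden–Thompson inequality.** For real symmetric matrices, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$.
- **Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$.

## 3. Statement of Main Results

Our main theorem places no restriction on the teacher.

**Theorem 2** *There is a randomized algorithm, given only $n$, with the following property. Fix a Monotone DNF target with $t$ terms, any equivalence oracle, any selective oracle, and $0<\delta<1$. Put $s=t+\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$, at every moment of the run the number of answered MQs satisfies*

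$$Q-R=O\!\left(ns^6\sqrt{R+1}\,\log\big(s(R+2)\big)\right),$$

*and the time spent so far is polynomial in $n$, $s$ and $R$. All hypotheses are Monotone DNF formulas, and the algorithm halts only with one that is equivalent to the target.*

**Corollary 3** *For every fixed $\alpha>1/2$, Monotone DNF is learnable with probability $1-\delta$ from EQs and any $(q,\alpha)$-responsive oracle, in time polynomial in $n$, $t$, $1/q$ and $\log(1/\delta)$. For an oracle of rate $q$, the number of distinct MQs is $\tilde O(n^2s^{12}/q^2)$.*

This covers both earlier models, with larger polynomials. A limited oracle with $k$ omissions has rate $1/(k+1)$. For an incomplete oracle, $2^{-(Q-R)}\big(1-\frac{1-p}{2}\big)^{-Q}$ is a martingale. By Ville's inequality, with probability $1-\delta$ we always have $Q-R+\log(1/\delta)\ge(1-p)Q/2$. This implies (1) with $\alpha=1$ and $q=(1-p)/(2\log(2/\delta))$.

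An oracle of rate $q$ may refuse the first $\lfloor1/q\rfloor$ queries. So, as in the random model, a polynomial time algorithm for superpolynomially small $q$ would learn from EQs alone.

Our second theorem shows that Corollary 3 cannot be obtained by a general reduction to the earlier models.

**Theorem 4** *If one-way functions exist, there is a class of polynomial size circuits with the following properties. In each case EQs with arbitrary circuits are allowed.*

1. *It is learnable with an incomplete oracle in time polynomial in $n$, $1/(1-p)$ and $\log(1/\delta)$, and with a limited oracle in time polynomial in $n$ and the number of omissions.*
2. *It is not learnable in polynomial time, with success probability $1/2$, from selective oracles of rate $1-O(1/n)$.*

## 4. An Algorithm for Learning Monotone DNF with Selective Membership Queries

The algorithm appears in Figure 1. We describe it informally before analyzing it.

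It keeps a list $B$ of positive points, a set $N$ of negative points, and an upper bound $L$ on the number of refusals so far. A point $z$ is *refuted* if $z\le y$ for some $y\in N$. Refuted points are negative, and every point below a refuted point is refuted.

An iteration collects positive counterexamples and selects $m$ of them, where $m$ is proportional to $\sqrt L$. It then tries to lower each $b\in B$, using the conjunctions of $b$ with pairs of selected examples. Unless the refusals exceed $L$, this succeeds whenever many of the examples share a term with $b$. If it fails for every $b$, then few of the examples share a term with any member of $B$, and a random one is added to $B$. Since $t$ is unknown, $|B|+1$ serves as a guess for it.

---

**Algorithm LearnFromSelective:**

1. $B\leftarrow$ the empty list, $N\leftarrow\emptyset$, $L\leftarrow1$.

2. Repeat the following iteration. *Whenever a refusal makes $R>L$, double $L$ and begin a new iteration at once.*

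   (a) Let $\tau\leftarrow|B|+1$, $\ r\leftarrow12\tau$, $\ m\leftarrow r\big(r+\lceil\sqrt{2rL}\,\rceil\big)$ and $\ell\leftarrow\tau Lm^2$. Start an empty sequence $x_1,x_2,\dots$

   (b) Until the sequence has length $\ell$:
   - Let $P$ be the set of unrefuted points $b\wedge x_j\wedge x_k$ with $b\in B$ and $j\le k$.
   - Ask $\mathrm{EQ}\big(\bigvee_{z\in B\cup P}T(z)\big)$. On "YES", output this hypothesis and halt.
   - Insert a negative counterexample into $N$. Append a positive one to the sequence, even if it has occurred before.

   (c) Select a set $J$ of $m$ indices as in Lemma 5.

   (d) For each $b\in B$, run BuildGraph (Lemma 6) on the vertex set $J$. Reply to each proposed pair $\{j,k\}$ with $\mathrm{Probe}(b\wedge x_j\wedge x_k,\ b)$. If Probe returns a point $w$, replace $b$ by $w$ and begin a new iteration.

   (e) Choose $j\in J$ uniformly at random and append $x_j$ to $B$.

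**Procedure Probe$(z,b)$:**

1. If $z$ is refuted, return "edge".
2. Ask MQs on the points $w\in I(z,b)$, one at a time, until one is answered. If the answer is 1, return $w$. If it is 0, insert $w$ into $N$ and return "edge".
3. If all are refused, return "blocked".

Figure 1: The algorithm LearnFromSelective.

---

Every entry of $B$ is positive at all times. A positive counterexample does not satisfy the hypothesis, and a refuted point stays refuted. Hence, at the end of Step 2b, the following hold for every $b\in B$:

$$x_i\not\ge b\quad\text{for all } i, \tag{2}$$

$$x_i\not\ge b\wedge x_j\wedge x_k\quad\text{if } j\le k<i \text{ and } b\wedge x_j\wedge x_k \text{ is unrefuted.} \tag{3}$$

By (2), every call to Probe has $z<b$.

We first make sure that a single refusal cannot block many pairs. Call a point $z<b$ *critical for $b$* if it is unrefuted at the end of Step 2b and $|I(z,b)|\le L$.

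**Lemma 5** *In polynomial time one can find $J\subseteq\{1,\dots,\ell\}$ of size $m$ with the following property. For every $b\in B$ and every $z$ critical for $b$, at most one pair $j<k$ in $J$ has $b\wedge x_j\wedge x_k=z$.*

**Proof** Let $z$ be critical for $b$. We claim that at most $L$ indices $i$ have $x_i\ge z$. For each such $i$, the point $b\wedge x_i$ lies in $I(z,b)$ by (2), and it is unrefuted because $z$ is. By (3) with $j=k$, different such indices give different points $b\wedge x_i$. Since $|I(z,b)|\le L$, the claim follows.

Start with all indices available and $J$ empty. Repeatedly move the largest available index into $J$. After each move, discard every available $i$ for which there are $b\in B$ and distinct $j,k\in J$ such that $b\wedge x_j\wedge x_k$ is critical for $b$ and lies below or at $x_i$. By the claim, at most $|B|\binom m2L\le\ell-m$ indices are discarded in the first $m$ moves. So $J$ reaches size $m$, and we stop there.

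Suppose that pairs $j<k$ and $j'<k'$ in $J$ give the same point $z$, critical for $b$. If $k<k'$, then $x_{k'}\ge z=b\wedge x_j\wedge x_k$, contrary to (3). By symmetry, $k=k'$. If $j<j'$, then $j'$ and $k$ both entered $J$ while $j$ was still available. Since $x_j\ge z=b\wedge x_{j'}\wedge x_k$, the index $j$ would have been discarded. By symmetry, $j=j'$. ∎

The next lemma is the source of the square root in Theorem 2.

**Lemma 6** *Let $r\ge2$ and $L\ge1$ be integers, and put*

$$u=r+\lceil\sqrt{2rL}\,\rceil,\qquad m=ru,\qquad d=r^2\lceil\log m\rceil.$$

*There is a deterministic procedure BuildGraph that proposes pairs from a set of $m$ vertices, possibly with repetitions, and gets the reply "edge" or "blocked" to each proposal. It runs in time polynomial in $m$ and receives at most $dm/2$ replies "edge". If at most $L$ distinct pairs are ever blocked, then at termination every independent set in the graph of pairs that received "edge" has size at most $6m/r$.*

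**Proof** The procedure has $d$ phases, each of which produces a matching. At the start of a phase, let $S$ be the sum of the adjacency matrices of the earlier matchings, and put

$$X=e^{-S/r},\qquad \sigma_{ij}=2X_{ij}+\frac{X_{ii}+X_{jj}}r\quad(i\ne j).$$

Compute each $\sigma_{ij}$ to within $1/r$. Since $\|S\|\le d$, it is enough to sum $O(d)$ terms of the exponential series in rational arithmetic. Call a pair *eligible* if its computed value is at least $-1/r$. Go through the eligible pairs once, and propose each pair whose endpoints are both still unmatched in this phase. Add it to the matching if the reply is "edge".

The bounds on the time and on the number of replies "edge" are immediate. It remains to bound the independent sets.

*Each matching misses at most $u$ vertices.* Let $K$ be any set of $r+1$ vertices, with indicator vector $\mathbf 1_K$. Each vertex of $K$ lies in $r$ of its pairs, and $X$ is positive definite, so

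$$\sum_{\{i,j\}\subseteq K}\sigma_{ij}=\mathbf 1_K^{\top}X\mathbf 1_K\ge0.$$

Some pair in $K$ therefore has $\sigma_{ij}\ge0$, and this pair is eligible. Let $U$ be the set of vertices left unmatched at the end of the phase. By Turán's theorem, $U$ contains at least $|U|(|U|-r)/(2r)$ eligible pairs. Each of them was proposed and blocked. Hence $|U|(|U|-r)\le2rL$, which gives $|U|\le u$.

*The final matrix has no very negative eigenvalue.* Since $X\succeq I-S/r$ and $S$ has zero diagonal, $X_{ii}\ge1$ for all $i$. An eligible pair has $\sigma_{ij}\ge-2/r\ge-(X_{ii}+X_{jj})/r$, and so

$$2X_{ij}\ge-\frac2r\,(X_{ii}+X_{jj}).$$

Let $W$ be the adjacency matrix of the new matching. Summing over its edges gives $\operatorname{tr}(XW)\ge-(2/r)\operatorname{tr}X$. We also have $\|W\|\le1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$, so $e^{-W/r}\preceq(1+r^{-2})I-W/r$. The Golden–Thompson inequality now yields

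$$\operatorname{tr}e^{-(S+W)/r}\le\operatorname{tr}\big(Xe^{-W/r}\big)\le\Big(1+\frac3{r^2}\Big)\operatorname{tr}X.$$

From here on, let $S$ be the sum of all $d$ matchings. Then $\operatorname{tr}e^{-S/r}\le m\,e^{3d/r^2}\le e^{4d/r^2}$. Thus every eigenvalue of $S$ is at least $-4d/r$.

*Independent sets are small.* We argue as in Hoffman's ratio bound. Let $G$ be a nonempty independent set with indicator vector $g$. Put $\gamma=|G|/m$ and $v=g-\gamma\mathbf 1$. We have

$$g^\top Sg=0,\qquad g^\top S\mathbf 1\ge d(|G|-u),\qquad \mathbf 1^\top S\mathbf 1\le dm,\qquad \|v\|^2\le\gamma m.$$

Therefore

$$-\frac{4d}r\,\gamma m\ \le\ v^\top Sv\ \le\ -2\gamma d(|G|-u)+\gamma^2dm\ =\ -\gamma d(|G|-2u).$$

It follows that $|G|\le2u+4m/r=6m/r$. ∎

We return to the learning algorithm. Call a positive point $x$ *new* if there are no minterm $M$ and entry $b\in B$ with $M\le x$ and $M\le b$.

**Lemma 7** *If an iteration with $\tau\ge t$ reaches Step 2e, then $x_j$ is new for at least half of the indices $j\in J$.*

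**Proof** Throughout this iteration $R\le L$, and every run of BuildGraph was completed. Consider the run for some $b\in B$.

Suppose that a pair $\{j,k\}$ was blocked, and let $z=b\wedge x_j\wedge x_k$. Then $z$ was unrefuted at that time, and hence also at the end of Step 2b. All of $I(z,b)$ was refused, so $|I(z,b)|\le L$. Thus $z$ is critical for $b$, and $z$ itself was refused. By Lemma 5, distinct blocked pairs give distinct refused points. So at most $L$ pairs were blocked, and Lemma 6 applies.

Let $M\le b$ be a minterm. If $x_j\ge M$ and $x_k\ge M$, then $b\wedge x_j\wedge x_k\ge M$ is positive. Probe returns "edge" only when its first argument is negative. Hence $\{j\in J:x_j\ge M\}$ is independent, and has size at most $6m/r=m/(2\tau)$.

At most $t$ minterms lie below entries of $B$. So at most $tm/(2\tau)\le m/2$ indices give points that are not new. ∎

**Lemma 8** *With probability at least $1-\delta$, we have $|B|<4s$ throughout the run. In that case there are $O(ns)$ iterations.*

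**Proof** Mark a position of $B$ if the point first placed there was new at the time. Associate with each position the set of minterms $M\le b$, where $b$ is its current entry. This set is always nonempty. It can only shrink, because entries are only replaced by smaller points. When a marked position is created, its set is disjoint from those of all earlier positions. The sets of the marked positions are therefore always pairwise disjoint, and at most $t$ positions are ever marked.

By Lemma 7, each position after the first $t$ is marked with probability at least $1/2$, conditioned on the whole history before its random choice. Let $Z$ be binomial with parameters $3s$ and $1/2$. The probability that $|B|$ ever reaches $t+3s\le4s$ is then at most

$$\Pr[Z\le t]\le2^t\,\mathbb E\big[2^{-Z}\big]=2^t(3/4)^{3s}\le2^{t-s}\le\delta.$$

Every iteration but the last ends by creating a position, lowering an entry, or doubling $L$. The entry in a given position is lowered at most $n$ times. A doubling requires $L<R\le2^n$, so there are at most $n$ doublings. ∎

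**Lemma 9** *Suppose that $|B|<4s$ throughout the run. An iteration that begins with the value $L$ receives $O\big(s^5\sqrt L\log(2sL)\big)$ answers to MQs, and takes time polynomial in $n$, $s$ and $L$.*

**Proof** Here $r=O(s)$, $m=O(s^2\sqrt L)$ and $d=O(s^2\log(2sL))$. Every answered MQ either produces a reply "edge" or ends the iteration. By Lemma 6 there are at most $|B|\,dm/2+1$ of them, which is the stated bound.

A negative counterexample in Step 2b satisfies $T(z)$ for some $z\in B\cup P$. As the entries of $B$ are positive, $z\in P$, and the counterexample refutes $z$. At most $\tau\ell^2$ points enter $P$ during the iteration, so Step 2b asks at most $\ell+\tau\ell^2+1$ EQs.

A call to Probe examines at most $L+1$ points, since $L+1$ refused points would end the iteration. Steps 2c and 2d thus take polynomial time, by Lemmas 5 and 6. Finally, $N$ gains at most one point per query. There are $O(ns)$ iterations and $L$ never decreases, so $|N|$ and the cost of testing whether a point is refuted are polynomial as well. ∎

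**Proof of Theorem 2** The value of $L$ is doubled only when $R>L$, so $L\le2R+1$ at all times. A doubling also restores $R\le L$, since it occurs when $R=L+1$. The bounds follow by multiplying those of Lemmas 8 and 9. The algorithm halts only when an EQ is answered "YES". ∎

**Proof of Corollary 3** On the event of Theorem 2, condition (1) and $R\le Q$ give, at every moment,

$$qQ^\alpha\le Q-R+1=O\!\left(ns^6\sqrt{Q+1}\,\log\big(s(Q+2)\big)\right).$$

For fixed $\alpha>1/2$ this forces $Q=\tilde O\big((ns^6/q)^{1/(\alpha-1/2)}\big)$. So $R$ is polynomially bounded throughout the run. By Theorem 2 the elapsed time is polynomially bounded as well, and the algorithm must halt within that bound. ∎

## 5. A Class for Which the Teacher's Choice Matters

We now prove Theorem 4. The construction hides a cryptographic key in the truth table, in the spirit of the separations of Feldman and Shah (2009). We use the fact that one-way functions yield pseudorandom functions (Goldreich et al. 1986, Håstad et al. 1999). These are efficiently computable functions $F_\kappa$ that, for a uniform key $\kappa$, no polynomial time oracle algorithm distinguishes from a random function with non-negligible advantage.

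**Proof of Theorem 4** Let $k>10$ be a power of two, and write $[k]=\{1,\dots,k\}$. Take a pseudorandom family $F_\kappa:[2k]\times\{0,1\}^k\to[k]$ with $\kappa\in\{0,1\}^k$. Put $\kappa_i=1$ for $k<i\le2k$. The class consists of the functions on $n=k+2\log k+1$ bits defined by

$$f_\kappa(i,y,j)=1\iff\kappa_i=1\ \text{ and }\ F_\kappa(i,y)=j.$$

*Part 1.* For $w=1,2,4,\dots,2^k$, query every $(i,y,j)$ with $i\le k$ and $y$ among the first $w$ strings. Guess that $\kappa_i=1$ exactly when some query with first coordinate $i$ was answered 1, and test the guess with an EQ.

Stage $w$ fails only if, for some $i$, all $w$ positive points were refused. For a limited oracle this requires $w$ omissions. For an incomplete oracle it has probability at most $kp^w$, which is at most $\delta$ once $w\ge\ln(k/\delta)/(1-p)$. If the required $w$ exceeds $2^k$, the whole domain has size polynomial in the stated parameters, and EQs alone finish the task.

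*Part 2.* Suppose that a learner succeeds with probability $1/2$, within a polynomial time bound, against all teachers of rate $q=1-10/k$. We build a distinguisher with oracle access to a function $F$. It runs the learner up to its time bound and replies as follows.

- On an MQ $(i,y,j)$ with $i>k$, it answers 1 if $F(i,y)=j$, and 0 otherwise.
- On an MQ with $i\le k$, it refuses if $F(i,y)=j$, and answers 0 otherwise. If the refusal would violate rate $q$, it stops and accepts.
- On an EQ with hypothesis $h$, it draws $k$ random strings $y$. It searches the points $(2k,y,j)$ for one where $h$ differs from the indicator of $F(2k,y)=j$, and returns the first it finds. If there is none, it stops and accepts. It tests the learner's final output in the same way.

In all other cases it rejects.

Suppose that $F=F_\kappa$. Until the distinguisher accepts, its replies are those of a legitimate teacher of rate $q$ for $f_\kappa$. That teacher can continue from the point of acceptance by answering everything correctly. Whenever the learner succeeds against her, the distinguisher accepts, at the latest on the final output. So it accepts with probability at least $1/2$.

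Suppose now that $F$ is random. Except with exponentially small probability, the strings drawn to test a hypothesis are distinct and $F(2k,\cdot)$ has not been evaluated on them before. The hypothesis then passes with probability at most $k^{-k}$. So the probability that any hypothesis passes is $o(1)$.

It remains to bound the probability that the rate is violated. Group the distinct MQs with $i\le k$ by $(i,y)$. Each group contains at most one refusal. Call a refusal *early* if it occurs among the first $k/2$ queries of its group, and let $E$ be the number of early refusals. There are at most $2Q/k$ other refusals. Given the learner's view, each new query is an early refusal with probability at most $2/k$. Hence $10^E(1+18/k)^{-Q}$ is a supermartingale. By Ville's inequality, with probability at least $9/10$ we always have $E\le1+8Q/k$. In that case $R\le1+10Q/k$, which is (1) for rate $q$.

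The distinguisher thus accepts a random function with probability at most $1/10+o(1)$. This contradicts pseudorandomness. ∎

## 6. Conclusion

Learning Monotone DNF from a teacher who rarely answers does not depend on her omissions being random. She may choose them all, provided that the number of her answers grows slightly faster than the square root of the number of questions. For general classes, under a standard assumption, even a small chosen fraction of omissions prevents efficient learning. We leave two questions open.

1. Is the exponent $1/2$ in Corollary 3 optimal? We have proved no lower bound on it. Any such bound for arbitrary hypotheses must be computational, since with unlimited time the halving algorithm needs no MQs at all.

2. Which other natural classes can be learned from selective oracles of polynomially small rate? Lemma 6 does not refer to monotonicity, and may be useful whenever queries are formed from pairs of examples.
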